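# Asynchronous LLM Post-Training: Long-Tailed Responses and the Limits of Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous reinforcement learning (RL) aims to keep a few long responses from stalling the post-training of a language model. How much time this can save is not known. We determine the worst-case time that the best pipeline with $W$ rollout workers needs to reach an $\varepsilon$-stationary policy. If response length has a bounded moment of order $\alpha\ge1$ and the length cap is large, this time is
$$
\varepsilon^{-\frac{2\alpha+2}{2\alpha-1}}+\frac1W\,\varepsilon^{-\max\left\{3,\frac{4\alpha}{2\alpha-1}\right\}},
$$
up to an arbitrarily small loss in the exponent, for every $W$ polynomial in $1/\varepsilon$. In particular, when only the mean length is bounded, no pipeline is polynomially faster in the worst case than one worker running REINFORCE. The lower bound is information-theoretic: the learner knows the policy class, sees every token, and may use any off-policy correction and any schedule. Its proof hides a path in the verifier at several nested scales, each visible only through longer responses than the one before. A length-stratified policy gradient method attains the matching upper bound.

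## 1 Introduction

RL post-training of large language models (LLMs) spends much of its time generating responses. Tokens are produced one after another and response lengths vary widely, so the longest response often determines when a batch is ready (Gholipour et al., 2026). **Asynchronous** systems address this by letting the learner continue while slow rollouts finish (Fu et al., 2026; Hu et al., 2026).

Those rollouts are then *stale*. He et al. (2026) bound the effect of staleness on GRPO-style methods and propose group-mass capping (GMC-GRPO) to reduce it. Their analysis assumes that conditioning on the delay leaves the law of a response unchanged, and it excludes timeouts. They note that the assumption fails when delay is caused by length, and that long responses suffer twice: they arrive later, and their importance ratios are more extreme. Their theorems therefore leave out the situation for which asynchronous systems were built. We ask:

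*When the delay of a rollout is caused by its own length, how fast can any RL pipeline converge, and how much can parallel workers help?*

We answer this question under the token-level assumptions of He et al. Our contributions are as follows.

- **Length and staleness tradeoff.** A response with $s$ tokens takes time $s$ to generate and remains usable over a parameter distance of about $s^{-1/2}$. This leads to length-stratified policy gradient (LS-PG), which refreshes each length class at its own rate.
- **A matching lower bound for all pipelines.** The running time of LS-PG is nearly optimal, jointly in the accuracy, the number of workers, the length moment and the length cap. This is our main result.
- **The limit of parallel speedup.** With only a bounded mean length, the optimal time has exponent four for one worker and for polynomially many. Asynchrony, data reuse and variance reduction cannot lower it.

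**Related Work.** The closest time bound we know is that of Tyurin et al. (2026). For trajectories of fixed horizon, $W$ identical workers and second-order smoothness, it is $\widetilde O(\varepsilon^{-2}+\varepsilon^{-7/2}/W)$. Their lower bound treats stochastic gradients as a black box, and they leave open a bound for methods that use the structure of RL. Paczolay et al. (2026) attain $O(\varepsilon^{-3})$ trajectories. Their lower bounds, built on Arjevani et al. (2023), hide states and actions from the learner. Cesani et al. (2026) give a lower bound for the optimality gap. Montenegro et al. (2026) obtain faster, dimension-dependent rates when importance weights have bounded variance. Begunov and Tyurin (2026) show that synchronous SGD is often nearly optimal. None of these results treats samples whose length sets both their cost and their sensitivity to the parameters.

LS-PG uses recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018; Xu et al., 2020), importance weighting inside a small ball (Zhang et al., 2021; Carmon et al., 2023), and a decomposition in the spirit of multilevel Monte Carlo (Giles, 2008). The lower bound uses hidden paths (Vavasis, 1993; Bubeck and Mikulincer, 2020), periodic extension (Hollender and Zampetakis, 2023), and stagewise progress arguments (Nemirovski, 1994; Woodworth et al., 2018; Zhou et al., 2025). Its new ingredients are the nested construction of Appendix B and its realization by responses of different lengths.

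## 2 Preliminaries

### 2.1 RL post-training

Given a prompt $x\sim\mathcal D$, a policy $\pi_\theta$ with $\theta\in\mathbb R^d$ generates tokens from a finite vocabulary of size at least two. Generation ends according to a fixed rule that depends on the prompt and the prefix, such as an end token together with a length cap. The completed response $y$ has length $\ell(y)\le T$.

A verifier returns a reward $r\in[0,R]$. The reward may be random, with fresh randomness at each call and a law determined by $(x,y)$. We write
$$
J(\theta):=\mathbb E_{x\sim\mathcal D,\;y\sim\pi_\theta(\cdot\mid x)}[r],\qquad S_\theta:=\nabla\log\pi_\theta(y\mid x),
$$
and call $\theta$ *$\varepsilon$-stationary* if $\|\nabla J(\theta)\|\le\varepsilon$. The first two assumptions follow He et al. (2026).

**Assumption 1 (Token-level Lipschitz score).** Each map $\theta\mapsto\nabla\log\pi_\theta(y_t\mid x,y_{<t})$ is $L$-Lipschitz.

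**Assumption 2 (Token-level coverage).** Every token probability is at least $1/\mathcal C$.

**Assumption 3 (Length moment).** For some $\alpha\ge1$ and some integer $\bar\ell\le T$, every policy satisfies $\mathbb E[\ell(y)^\alpha]\le\bar\ell^{\,\alpha}$.

### 2.2 Asynchronous Pipelines and Length-Dependent Delay

**Definition 1 (Pipeline).** Time passes in ticks. In each tick, each of $W$ workers may append one token to a new or unfinished response, with different workers serving different responses. The token is drawn from $\pi_\theta$ for any $\theta$ that the pipeline chooses. A new response may use a fresh prompt or an earlier one. Its reward is revealed when it is complete.

All other computation is free. Decisions may depend on private randomness and on everything observed so far. The pipeline knows the whole problem except the verifier, and it ends by outputting a parameter.

This model includes groups, replay, timeouts, paused rollouts, weight updates during generation, and every weighting rule. Our results are stated in terms of
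$$
Q:=\frac{R\sqrt{L\bar\ell}}{\varepsilon},\qquad
\Lambda:=\min\Big\{\frac T{\bar\ell},\;Q^{\frac2{2\alpha-1}}\Big\},\qquad
\mathcal T^\star:=\bar\ell\Big(Q\Lambda^{3/2}+\frac{Q^3\Lambda^{(3/2-\alpha)_+}}{W}\Big).\tag{1}
$$
Here $Q$ is the normalized inverse accuracy, and $\bar\ell\Lambda$ will turn out to be the largest length that matters. The notation $\widetilde O$ hides constants depending on $\alpha$ and polynomials in $\log Q$ and $\log\mathcal C$.

## 3 Length–Staleness Tradeoff and Length-Stratified Policy Gradient

We first quantify how long a rollout remains useful. Let $s_i:=2^i\bar\ell$. Class $0$ consists of responses with $\ell\le s_0$, and class $i\ge1$ of those with $s_{i-1}<\ell\le s_i$. Write $\mathbf 1_i$ for the class indicator and define
$$
J_i(\theta):=\mathbb E_\theta[r\mathbf 1_i],\qquad p_i:=\min\{1,2^{-\alpha(i-1)}\},\qquad \kappa_i^2:=2Ls_i\log\mathcal C\,\log(e/p_i).
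$$
By Markov's inequality, class $i$ has probability at most $p_i$. For a rollout from a behavior parameter $\theta_{\rm b}$, the estimator
$$
g_i(\theta):=r\,\mathbf 1_i\,\rho_\theta S_\theta,\qquad \rho_\theta:=\pi_\theta(y\mid x)/\pi_{\theta_{\rm b}}(y\mid x),
$$
has mean $\nabla J_i(\theta)$.

**Lemma 1.** *Under Assumptions 1–3, there is an absolute constant $C$ such that, for $\theta,\theta'$ within distance $1/\kappa_i$ of $\theta_{\rm b}$ and $q\in\{1,2\}$,*
$$
\mathbb E\|g_i(\theta)\|^q\le Cp_i(R\kappa_i)^q,\qquad
\mathbb E\|g_i(\theta)-g_i(\theta')\|^q\le Cp_i\big(R\kappa_i^2\|\theta-\theta'\|\big)^q .
$$

The proof is in Appendix A. The lemma shows that a class can be ignored once $Rp_i\kappa_i$ is well below $\varepsilon$. It also shows that the other classes need no clipping, provided each is refreshed before the learner moves a distance $1/\kappa_i$. Thus long responses should be refreshed most often, although they are the slowest to arrive.

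Let $i_\star$ be the least $i\ge0$ such that $s_i\ge T$ or $R\sum_{i'>i}p_{i'}\kappa_{i'}\le\varepsilon$. Set
$$
\eta:=\min\Big\{\frac{\varepsilon}{R\sum_{i\le i_\star}p_i\kappa_i^2},\frac1{\kappa_{i_\star}}\Big\},\qquad N:=\Big\lceil\frac R{\eta\varepsilon}\Big\rceil,
$$
$$
m_i:=\Big\lfloor\frac1{\eta\kappa_i}\Big\rfloor,\qquad B_i:=\Big\lceil\frac{(i_\star+1)^2R^2p_i\kappa_i^2}{\varepsilon^2}\Big\rceil,\qquad b_i:=\Big\lceil\frac{B_i}{m_i}\Big\rceil .
$$

**Algorithm 1 (LS-PG).** Start from any $\theta_0$. For $n=0,\dots,N-1$:

1. For each $i\le i_\star$ such that $m_i$ divides $n$, generate a new pool of $B_i+(m_i-1)b_i$ rollouts from $\pi_{\theta_n}$ on fresh prompts. Each free worker takes the next rollout. A rollout still unfinished after $s_i$ tokens is abandoned and has $g_i=0$. List the pool in launch order, and let $v_{n,i}$ be the average of $g_i(\theta_n)$ over its first $B_i$ entries.
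2. For every other $i\le i_\star$, let $v_{n,i}$ be $v_{n-1,i}$ plus the average of $g_i(\theta_n)-g_i(\theta_{n-1})$ over the next $b_i$ unused entries of pool $i$.
3. With $v_n:=\sum_{i\le i_\star}v_{n,i}$, set $\theta_{n+1}:=\theta_n+\eta v_n/\|v_n\|$. Use any unit direction if $v_n=0$.

Output a uniformly random one of $\theta_0,\dots,\theta_{N-1}$.

## 4 Convergence Analysis

### 4.1 Matching Upper and Lower Bounds

**Theorem 1 (Convergence of LS-PG).** *Under Assumptions 1–3, for all $Q\ge2$ and $W\ge1$, LS-PG runs for $\widetilde O(\mathcal T^\star)$ ticks in expectation and satisfies*
$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla J(\theta_n)\|\le C\varepsilon
$$
*for an absolute constant $C$.*

After rescaling $\varepsilon$, Markov's inequality gives an $\varepsilon$-stationary output within $\widetilde O(\mathcal T^\star)$ ticks with probability $9/10$. No pipeline is substantially faster.

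**Theorem 2 (Lower bound for all pipelines).** *Fix $\alpha\ge1$, $\gamma\ge0$ and $\delta\in(0,1)$. There are constants $\ell_0(\alpha)$ and $Q_0(\alpha,\gamma,\delta)$ for which the following holds. Suppose*
$$
Q\ge Q_0,\qquad \bar\ell\ge\ell_0,\qquad T\ge\bar\ell\log^4Q,\qquad W\le Q^\gamma .
$$
*Then there are a policy class satisfying Assumptions 1–3 and a distribution over verifiers such that every pipeline outputs an $\varepsilon$-stationary point within $Q^{-\delta}\mathcal T^\star$ ticks with probability at most $1/10$. The instance has one prompt, two tokens, $\mathcal C=4$, rewards in $\{0,R\}$, and $d=O(\log Q)$.*

**Corollary 1 (No polynomial speedup under a mean-length bound).** *Let $\alpha=1$ and $T\ge\bar\ell Q^2$. Under the conditions of Theorem 2, every pipeline needs $\bar\ell Q^{4-\delta}$ ticks in the worst case. One worker running on-policy REINFORCE (Williams, 1992) needs $O(\bar\ell Q^4\log^2\mathcal C)$ ticks.*

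When the cap $T$ is inactive, the two theorems give the following exponents of $Q$.

| Bounded moment $\alpha$ | $1$ | $3/2$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| Time with one worker | $4$ | $3$ | $3$ | $3$ | $3$ |
| Time with many workers | $4$ | $5/2$ | $2$ | $10/7$ | $1$ |
| Largest speedup | $0$ | $1/2$ | $1$ | $11/7$ | $2$ |

**Remark 1 (Effect of the length cap).** If $T\le\bar\ell Q^{2/(2\alpha-1)}$, the first term of (1) equals $R\sqrt L\,T^{3/2}/\varepsilon$, which does not involve $\bar\ell$. With many workers, a problem in which very few responses approach the cap can be nearly as slow as one with no restriction beyond the cap.

**Remark 2 (Cost of the length–delay coupling).** Suppose instead that generation time had mean $\bar\ell$ and were independent of the prompt, response and reward. Restarting a rollout after $2\bar\ell$ ticks would then cause no bias, and the slowest of $B$ rollouts would take $O(\bar\ell\log(2B))$ ticks in expectation. Step 4 of the proof of Theorem 1 would give a first term $\widetilde O(\bar\ell Q\Lambda^{1/2})$. In the setting of Corollary 1, the coupling alone raises the exponent from at most two to four.

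### 4.2 Proof Outline and the Role of Response Length

We describe Theorem 2 informally, with $R=L=\bar\ell=1$. Responses of length $s$ and probability $p$ can add to $J$ any smooth function of amplitude about $p$ that varies on scale $s^{-1/2}$. Evaluating that function takes $s$ ticks. Such responses matter while $p\sqrt s\gtrsim\varepsilon$, which for $p=s^{-\alpha}$ means $s\lesssim\Lambda$.

We would like to hide a path of slope $\varepsilon$ and length $1/\varepsilon$ that turns unpredictably after every distance $\Lambda^{-1/2}$. Following it would take $\sqrt\Lambda/\varepsilon$ successive evaluations of $\Lambda$ ticks each. The difficulty is that the path gains a constant amount of reward, while the longest responses are too rare to carry that gain. Short responses must carry it, and they could reveal the path.

We therefore let short responses describe a coarse path that is interrupted at every step by a room with a hidden door. Longer responses mark a finer path across each room. They need to carry only the reward gained inside one room, which is handed back to the coarser level after the door. The finer path has rooms of its own, and so on.

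A room at level $j-1$ has size $s_{j-1}^{-1/2}$, so the next length can satisfy
$$
s_j^{-\alpha}\approx\varepsilon\,s_{j-1}^{-1/2}.
$$
The exponents in this recursion converge geometrically to the fixed point $s=\varepsilon^{-2/(2\alpha-1)}$. Hence a constant number of levels suffices. Reward noise at the last level produces the second term of (1).

### 4.3 Comparison with GMC-GRPO

With its dependence on $T$ restored, Theorem 1 of He et al. (2026) bounds the mean squared gradient by $O\big(T/\sqrt N+(T^7\bar\tau_4/N^4)^{1/5}\big)$, where $\bar\tau_4$ is the averaged fourth moment of the delay. This requires a number of updates of order
$$
T^2\varepsilon^{-4}+T^{7/4}\bar\tau_4^{1/4}\varepsilon^{-5/2}.
$$
Under a bounded fourth moment of length, LS-PG takes $\widetilde O(\varepsilon^{-3}/W+\varepsilon^{-10/7})$ ticks, uniformly in $T$. The units agree for a learner that updates once per tick.

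Our bound allows the delay to be determined by the response, and it shows that timeouts are harmless when placed as in Algorithm 1. Theorem 2 also limits what the more general weighting rules suggested by He et al. can achieve in the worst case, since it covers rules that use any available information.

## 5 Conclusions and Limitations

We have characterized the worst-case time of RL post-training when delay is caused by response length. The tail of the length distribution sets the largest possible parallel speedup, and a bounded mean permits no polynomial speedup.

The results concern stationarity, and the bounds differ by a factor $Q^\delta$. The hard verifier is artificial, so the theorem does not rule out large gains on natural tasks. The model treats learner computation as free and excludes prefix copying and multi-token decoding. LS-PG uses the problem constants, and we have not evaluated it empirically.

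## A Convergence Analysis of LS-PG

**Proof of Lemma 1.** A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$. Applied to a negative token log-probability, as in He et al. (2026), this bounds each token score by $\sqrt{2L\log\mathcal C}$.

Under the behavior policy, the token scores are martingale differences. A Euclidean martingale started at zero, with $s$ increments of norm at most $b$, has final norm at least $v$ with probability at most $2e^{-v^2/(2sb^2)}$ (Pinelis, 1994, Theorem 3.5). Hence $Y:=\|S_{\theta_{\rm b}}\|/\kappa_i$ satisfies, for $v\ge2$,
$$
\Pr(Y\ge v,\ \ell\le s_i)\le2(p_i/e)^{v^2/2}\le2p_ie^{-v^2/2}.
$$
Together with $\mathbb E\mathbf 1_i\le p_i$, this gives $\mathbb E[\mathbf 1_ie^{6Y}]\le Cp_i$.

On class $i$, the score is $Ls_i$-Lipschitz, and $Ls_i\le\kappa_i^2$ because $\mathcal C\ge2$. On the ball of radius $1/\kappa_i$ we thus have $\rho_\theta\le e^{Y+1}$ and $\|S_\theta\|\le\kappa_i(Y+1)$. Since $\nabla\rho_\theta=\rho_\theta S_\theta$, the map $\theta\mapsto\rho_\theta S_\theta$ is bounded there by $C\kappa_ie^{3Y}$ and is $C\kappa_i^2e^{3Y}$-Lipschitz. Taking moments proves the lemma. ∎

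**Proof of Theorem 1.** Write $\widetilde J:=\sum_{i\le i_\star}J_i$.

*Step 1: truncation and parameters.* Lemma 1 with $\theta_{\rm b}=\theta$ gives $\|\nabla J_i(\theta)\|\le CRp_i\kappa_i$. Therefore $\|\nabla J-\nabla\widetilde J\|\le C\varepsilon$. Moreover,
$$
Rp_i\kappa_i/\varepsilon\le C_\alpha Q\sqrt{(i+1)\log\mathcal C}\;2^{(1/2-\alpha)i},
$$
so $2^{i_\star}=\widetilde O(\Lambda)$. For $i\le i_\star$, we have $R\kappa_i/\varepsilon=\widetilde O(Q2^{i/2})$ and $B_i=\widetilde O(1+Q^22^{(1-\alpha)i})$. Since $\alpha\ge1$ and $\Lambda\le Q^2$, it follows that $N=\widetilde O(Q^2)$. Also $1\le m_i\le N$.

*Step 2: estimation error.* While a pool is in use, the iterates stay within $m_i\eta\le1/\kappa_i$ of its behavior parameter. The iterates depend only on entries already used. Given those entries, the unused ones are therefore independent draws from their behavior policies. The errors of successive batches in a pool are martingale differences, and Lemma 1 gives
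$$
\mathbb E\|v_{n,i}-\nabla J_i(\theta_n)\|^2\le CR^2p_i\kappa_i^2\Big(\frac1{B_i}+\frac{m_i\eta^2\kappa_i^2}{b_i}\Big)\le\frac{2C\varepsilon^2}{(i_\star+1)^2}.
$$
Summing root mean squares over $i$ shows that $e_n:=v_n-\nabla\widetilde J(\theta_n)$ has $\mathbb E\|e_n\|=O(\varepsilon)$.

*Step 3: ascent.* By Lemma 1 with $\theta_{\rm b}=\theta_n$, the gradient of $\widetilde J$ is Lipschitz along the step, with constant $CR\sum_{i\le i_\star}p_i\kappa_i^2\le C\varepsilon/\eta$. Hence
$$
\widetilde J(\theta_{n+1})-\widetilde J(\theta_n)\ge\eta\big(\|\nabla\widetilde J(\theta_n)\|-2\|e_n\|-C\varepsilon\big).
$$
Sum over $n$ and use $0\le\widetilde J\le R\le N\eta\varepsilon$. With Steps 1 and 2, this proves the gradient bound.

*Step 4: time.* Greedy scheduling takes at most the total work divided by $W$, plus the longest job. A class-$i$ pool therefore takes at most $(2B_i+m_i)\bar\ell/W+s_i$ ticks in expectation. The number of such pools is
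$$
\lceil N/m_i\rceil\le3+2R\kappa_i/\varepsilon=\widetilde O(Q2^{i/2}),
$$
and $m_i\lceil N/m_i\rceil\le2N$. The expected total time is thus
$$
\sum_{i\le i_\star}\widetilde O\Big(\bar\ell Q2^{3i/2}+\frac{\bar\ell Q^32^{(3/2-\alpha)i}}W+\frac{\bar\ell Q^2}W\Big)=\widetilde O(\mathcal T^\star).\qquad∎
$$

## B A Multiscale Hard Function

Fix an integer $q\ge1$. The *jet* of a function at a point is the list of its derivatives of orders $0,\dots,q$. Derivatives are measured in operator norm. In this appendix, constants depend at most on the order of a derivative.

**Proposition 1.** *There are absolute constants $c_0,c_1>0$ and a power of two $Z$ with the following property. Let $k\ge2$, $m\ge1$ and $d=2m+1$. Let $1=h_0>h_1>\dots>h_k$, where $h_1\le c_0$ and each $h_{j-1}/(5h_j)$ is an integer at least $10$. Put*
$$
K:=5^{-k}/h_k,\qquad \bar A_1:=d,\qquad \bar A_j:=h_{j-1}\quad(j\ge2).
$$
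*There is a finite family of independent random keys, with subfamilies $\emptyset=\mathcal K_1\subset\dots\subset\mathcal K_{K+1}$. The keys determine a set $\mathsf{Goal}\subset\mathbb R^d$ and smooth functions $f_1,\dots,f_k$ on $\mathbb R^d$, of period $16Z$ in each coordinate, such that:*

*(a) $\|D^lf_j\|\le C_l\bar A_jh_j^{-l}$ for all $l\ge0$.*

*(b) $F:=\sum_jf_j$ satisfies $\|\nabla F\|\ge c_1$ outside $\mathsf{Goal}$.*

*(c) For every $i\le K$ and $\xi\in\mathbb R^d$, $\Pr(\xi\in\mathsf{Goal}\mid\mathcal K_i)\le2^{-m}$. Moreover, the jet of $f_j$ at $\xi$ has an "$i$-prediction" that is wrong with probability at most $2^{1-m}$ given $\mathcal K_i$. This prediction depends only on $\xi$ and $\mathcal K_i$ if $j<k$, and only on $\xi$ and $\mathcal K_{i+1}$ if $j=k$.*

We first build a function of $(u,z)\in\mathbb R\times\mathbb R^m$, and then make it periodic.

### B.1 Construction

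Fix a smooth function $\lambda$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and has $\lambda'>0$ in between. Let $\varphi(v):=1-\lambda(v/3)$. A *ball* $b=(c,w)$ has center $c\in\mathbb R^m$, radius $w>0$, and bump $\phi_b(z):=\varphi(\|z-c\|/w)$. The bump equals $1$ within distance $w$ of $c$ and vanishes beyond distance $2w$.

On an interval $[s,s+h]$, write $\bar\lambda:=\lambda((u-s)/h)$. A profile *slides* from $b$ to $b'$ if it equals $\phi_{(1-\bar\lambda)b+\bar\lambda b'}$. It *fades* from $b$ to $b'$ if it equals $(1-\bar\lambda)\phi_b+\bar\lambda\phi_{b'}$. It *rests* at $b$ if it equals $\phi_b$.

**Cells.** Divide $[1,2]$ into level-$1$ cells of length $5h_1$. For $j<k$, divide each level-$j$ cell into five phases of length $h_j$. Divide its second phase into level-$(j+1)$ cells of length $5h_{j+1}$, called its children. The level-$k$ cells are the *leaves*, and there are $K$ of them.

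**Rooms and doors.** Each cell $I$ has an independent key $a_I$, uniform in the unit ball of $\mathbb R^m$. Suppose $I$ has level $j$. Let $o$ be the center of its parent's room, with $o=0$ if $j=1$.

- The *next room* of $I$ is $P_I^+:=(o+8h_ja_I,\,h_j)$.
- The *room* $P_I=(c_I,h_j)$ is the next room of its left sibling, or $(o,h_j)$ if it has none.
- For $j<k$, its *doors* are $D_I:=(c_I+h_ja_I/4,\,h_j/32)$ and $D_I':=(c_I+h_ja_I/4,\,h_j/64)$.

**Profiles.** We define $\Phi_1,\dots,\Phi_k$ as follows. All rest at $(0,1)$ for $u\le1/2$ and slide to $(0,h_1)$ on $[1/2,1]$. For $u\ge2$, all rest at the next room $(c_{\rm end},h_1)$ of the last level-$1$ cell. On a leaf $I$, the profile $\Phi_k$ slides from $P_I$ to $P_I^+$. On a cell $I$ of level $j<k$, we use this table.

| Phase | $\Phi_j$ | $\Phi_{j+1},\dots,\Phi_k$ |
|---|---|---|
| 1 | rests at $P_I$ | slide from $P_I$ to the first child's room |
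| 2 | rests at $P_I$ | are defined by the children |
| 3 | rests at $P_I$ | slide from the last child's next room to $D_I'$ |
| 4 | fades from $P_I$ to $D_I$ | rest at $D_I'$ |
| 5 | slides from $D_I$ to $P_I^+$ | slide from $D_I'$ to $P_I^+$ |

Adjacent pieces agree and are constant in $u$ near their common endpoint, so the profiles are smooth.

**Heights.** Fix a smooth map $\varsigma:[0,5]\to[0,5]$ that is the identity near both endpoints and is constant on $[1/3,14/3]$. Put $\sigma_0:=0$ and $\sigma_k(u):=u$. For $1\le j<k$, let $\sigma_j(u):=s+h_j\varsigma((u-s)/h_j)$ on each level-$j$ cell $[s,s+5h_j]$, and $\sigma_j(u):=u$ elsewhere. Define
$$
A_j:=25h_{j-1}+4(\sigma_j-\sigma_{j-1}).
$$
Since $|\sigma_j(u)-u|\le5h_j$ for $j\ge1$, we have $h_{j-1}\le A_j\le50h_{j-1}$ on $[-2,3]$.

The profiles $\Phi_j$ and $\Phi_{j+1}$ coincide outside the level-$j$ cells, and also within $h_j/3$ of the endpoints of those cells. Thus they coincide wherever $\sigma_j'\ne0$. Summation by parts gives
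$$
\sum_jA_j'\Phi_j=4\Phi_k+4\sum_{1\le j<k}\sigma_j'(\Phi_j-\Phi_{j+1})=4\Phi_k.\tag{2}
$$

Finally, let $\chi(u):=\lambda(u+2)\lambda(3-u)$ and define
$$
\Psi_j:=\chi A_j\Phi_j,\qquad U(u,z):=-\tfrac12(u^2+\|z\|^2)+\sum_j\Psi_j(u,z).
$$

### B.2 Properties

The profile $\Phi_k$ never fades, so at each $u$ it is the bump of a single ball $(c_*,w_*)$.

**Lemma 2 (Geometry).** *At every $u$, we have $\|c_*\|\le9h_1$. Every ball $(c,w)$ in use at $u$ satisfies $\|c-c_*\|\le w/2$ and $\|c'\|+2|w'|\le C$. Moreover, $\|D^l\Psi_j\|\le C_lh_{j-1}h_j^{-l}$.*

*Proof.* We show by downward induction on $j$ that $\|c_*-o\|\le9h_j$ on each level-$j$ cell $I$. On a leaf, both ends of the slide lie within $8h_k$ of $o$. For $j<k$, the inequality $9h_{j+1}\le h_j/4$ and the table give $\|c_*-c_I\|\le h_j/4$ in phases 1–4. Since $\|c_I-o\|\le8h_j$, the claim follows in these phases. In phase 5 it follows by convexity.

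Every ball in use is either centered at $c_*$ or is the room of a cell in phases 1–4. This proves the claims about centers.

Each slide changes center and radius by at most a constant times its duration, which bounds the speeds. The balls of $\Phi_j$ have radius at least $h_j/32$, and its slides and fades last at least $h_j$. The function $(z,w)\mapsto\varphi(\|z\|/w)$ is smooth and homogeneous of degree zero, with $l$-th derivative at most $C_lw^{-l}$ in every dimension. The chain rule gives $\|D^l\Phi_j\|\le C_lh_j^{-l}$. Also $|A_j^{(l)}|\le C_lh_{j-1}h_j^{-l}$ on the support of $\chi$, and the product rule completes the proof. ∎

**Lemma 3 (No early stationary point).** *If $h_1\le c_0$, then $\|\nabla U\|$ is at least a positive absolute constant outside*
$$
\mathsf G:=\{u\ge2,\ \|z-c_{\rm end}\|\le2h_1\}.
$$

*Proof.* For $u\ge2$ outside $\mathsf G$, the gradient is $-(u,z)$, which has norm at least $2$.

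For $u\le1/2$, we have $\sum_j\Psi_j=\chi A\,\varphi(\|z\|)$. Here $A:=\sum_jA_j$ has $A'=4$, and $\chi A$ is nonnegative and nondecreasing. If $u\le-1/2$, then $\partial_uU\ge1/2$. If $|u|\le1/2$ and $\|z\|\le1$, then $\partial_uU\ge7/2$. If $\|z\|>1$, the radial derivative in $z$ is at most $-1$.

Now let $1/2\le u\le2$, so that $\chi=1$. Write $\sum_j\Psi_j=\sum_b\mu_b\phi_b$ over the balls in use, with $\mu_b\ge0$. Put $\Sigma:=\sum_b\mu_b\|\nabla_z\phi_b\|$.

*The transverse gradients do not cancel.* If $\nabla_z\phi_b\ne0$, then $\|z-c\|>w$. By Lemma 2, $z-c$ then makes an angle of at most $30^\circ$ with $e:=(z-c_*)/\|z-c_*\|$. Hence $\langle\nabla_zU,e\rangle\le\|c_*\|-\Sigma/2$ whenever $\Sigma>0$, and in all cases
$$
\|\nabla U\|\ge\Sigma/2-9h_1.\tag{3}
$$

*The derivative in $u$.* For a sliding ball,
$$
\partial_u\phi_b=-\big\langle\nabla_z\phi_b,\;c'+w'(z-c)/w\big\rangle .
$$
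By Lemma 2, all slides together contribute a term $\mathcal E$ with $|\mathcal E|\le C\Sigma$.

A fade contributes $-\mathcal N$, where $\mathcal N$ is a nonnegative multiple of $\phi_{P_I}-\phi_{D_I}$. Since $\phi_{P_I}=1$ on the support of $\phi_{D_I}$, we have $\mathcal N\ge0$. During the fade $\Phi_k=\phi_{D_I'}$, and both $\phi_{P_I}$ and $\phi_{D_I}$ equal $1$ on its support. Hence $\mathcal N=0$ wherever $\Phi_k>0$. By (2),
$$
\partial_uU=-u+4\Phi_k-\mathcal N+\mathcal E .
$$
There are three cases.

- If $\Phi_k\le1/16$, then $\partial_uU\le-1/4+C\Sigma$.
- If $\Phi_k\ge3/4$, then $\partial_uU\ge1-C\Sigma$.
- Otherwise $\|\nabla_z\Phi_k\|\ge c_2/w_*$ for an absolute $c_2>0$. Some profile equal to $\Phi_k$ has height at least $w_*$. It is $\Phi_1$ on $[1/2,1]$, it is $\Phi_k$ on a leaf, and it is $\Phi_{j+1}$ if the deepest cell containing $u$ has level $j<k$. Hence $\Sigma\ge c_2$.

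So either $|\partial_uU|\ge1/8$, or $\Sigma\ge c_3:=\min\{c_2,1/(8C)\}$. In the second case, (3) with $c_0:=c_3/36$ gives $\|\nabla U\|\ge c_3/4$. ∎

List the leaves from left to right as $I_1,\dots,I_K$. For $i\le K$, let $\mathcal K_i$ consist of the keys of the cells that end no later than $I_i$ begins. Let $\mathcal K_{K+1}$ consist of all keys.

**Lemma 4 (Hiding).** *Part (c) of Proposition 1 holds with $\Psi_j$ and $\mathsf G$ in place of $f_j$ and $\mathsf{Goal}$.*

*Proof.* A cell whose key is outside $\mathcal K_i$ is $I_i$, an ancestor of $I_i$, or a cell to the right of $I_i$. An ancestor's key is first used in its phase 3, which comes after $I_i$. Thus, up to the right endpoint of $I_i$, the jet of $\Psi_j$ is determined by $\mathcal K_i$ for $j<k$, and by $\mathcal K_{i+1}$ for $j=k$. There we predict it exactly.

Now consider $u$ to the right of $I_i$. Every center is a combination of keys with deterministic nonnegative coefficients. Call a ball $(c,w)$ *concealed* if some key outside $\mathcal K_i$ has coefficient at least $8w$. In a convex combination $(c,w)$ of two concealed balls, one of them supplies at least half of the radius, so some such key has coefficient at least $4w$. Condition on all other keys and compare volumes. For each fixed $z$, this gives
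$$
\Pr(\|z-c\|\le2w\mid\mathcal K_i)\le2^{-m}.\tag{4}
$$

If $a_I\notin\mathcal K_i$, then $P_I^+$, $D_I$ and $D_I'$ are concealed by definition. In particular $(c_{\rm end},h_1)$ is concealed, which proves the claim about $\mathsf G$.

If $I$ lies to the right of $I_i$, then $P_I$ is concealed too, by induction on the level. Indeed, if $I$ has a left sibling, that sibling's key is outside $\mathcal K_i$. Otherwise $I$ has a parent that also lies to the right of $I_i$, and $P_I$ has the same center as the parent's room and a smaller radius.

A cell containing $u$ either lies to the right of $I_i$ or is an ancestor of $I_i$ in phases 2–5. In both cases its own key, and the key of its last child if it has one, lie outside $\mathcal K_i$. By the table, every ball in use at $u$ is therefore of one of two kinds:

- the room of an ancestor of $I_i$, which is determined by $\mathcal K_i$;
- a convex combination of two concealed balls.

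Near $u$, the function $\Psi_j$ is a sum of at most two bumps with deterministic coefficients. Predict its jet by deleting the bumps of the second kind. If $\|z-c\|>2w$ for each deleted bump, these bumps vanish near $(u,z)$ and the prediction is exact. Now apply (4). ∎

### B.3 Proof of Proposition 1

Let $Z\ge2$ be a large power of two. Fix a smooth function $\beta$ of period $16Z$ such that $\beta'(s)=-s$ and $\beta'(8Z+s)=s$ for $|s|\le2Z$, and $|\beta'|\ge1$ at distance more than $2Z$ from $8Z\mathbb Z$. We insert a copy of $\pm U$ at every critical point of $\sum_l\beta(\xi_l)$, including the saddles.

For $v\in(8Z\mathbb Z)^d$, at least $m+1$ coordinates of $v/(8Z)$ have the same parity. Let $\xi'\in\mathbb R^{m+1}$ consist of the first $m+1$ such coordinates of $\xi-v$, and let $\xi''$ consist of the rest. On the cube $\|\xi-v\|_\infty\le2Z$, set
$$
f_j(\xi):=\pm\varphi(\|\xi''\|/Z)\,\Psi_j(\xi'),
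$$
with sign $+$ for even parity and $-$ for odd parity. Set $f_j:=0$ outside these cubes. Then add $\sum_{l=1}^d\beta(\xi_l)$ to $f_1$. Let $\mathsf{Goal}$ consist of the points in the cubes with $\xi'\in\mathsf G$.

Each $\Psi_j$ is supported in $\{|u|\le3,\ \|z\|\le2\}$, so $f_j$ is smooth and periodic. Lemmas 2 and 4 give (a) and (c).

For (b), note first that $\|\nabla F\|\ge1$ outside the cubes. Inside a cube with $\|\xi''\|\le Z$, we have $\nabla_{\xi'}F=\pm\nabla U(\xi')$, and Lemma 3 applies. Inside a cube with $\|\xi''\|>Z$, the bound $0\le\sum_j\Psi_j\le52$ gives
$$
\|\nabla_{\xi''}F\|\ge Z-52\|\varphi'\|_\infty/Z\ge1
$$
for $Z$ large enough. ∎

## C From the Hard Function to a Policy and a Verifier

From here on, constants may depend on $\alpha,\gamma,\delta$, and $Q$ is sufficiently large. The policy below satisfies Assumption 1 with an absolute constant $L_0$. Rescaling rewards and parameters preserves $Q$, so we may assume $R=1$ and $L=L_0$.

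### C.1 Parameters

Put $\delta':=\delta/10$ and
$$
\Gamma:=Q^{\delta'},\quad M:=Q/\Gamma^2,\quad q:=\lceil8/\delta'\rceil,\quad m:=\lceil(\gamma+10)\log_2Q\rceil,\quad d:=2m+1 .
$$
Let $x_1:=0$ and $x_j:=(1+x_{j-1}/2)/\alpha$. This sequence increases to $x_\infty=2/(2\alpha-1)\le2$. Fix $k\ge2$ with $x_{k-1}\ge x_\infty-\delta'$.

The instance has one free parameter $\Lambda'$, chosen in Appendix D, which satisfies
$$
1\le\Lambda'\le\Lambda_{\max}:=\min\{T/(\bar\ell\log^4Q),\;M^{x_{k-1}}\}.
$$
Set $\Lambda_j:=\min\{\Lambda',M^{x_j}\}$. Then $\Lambda_1=1$ and $\Lambda_{k-1}=\Lambda_k=\Lambda'$. For $j\ge2$,
$$
\Lambda_j^\alpha\le M\sqrt{\Lambda_{j-1}}.\tag{5}
$$
Indeed, if $\Lambda_{j-1}=M^{x_{j-1}}$, this follows from the recursion. Otherwise $\Lambda_{j-1}=\Lambda_j=\Lambda'$, and it follows from $\Lambda'\le M^{x_\infty}$.

Starting from $h_0=1$, define
$$
h_j:=\frac{h_{j-1}}{5\max\{10,\lceil h_{j-1}M\sqrt{\Lambda_j}\rceil\}}.
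$$
Since $\Lambda_j$ is nondecreasing, induction gives $h_j\asymp1/(M\sqrt{\Lambda_j})$. We apply Proposition 1 with these scales. Then $K\asymp M\sqrt{\Lambda'}$, and in particular $K\le Q^2$.

Let $\omega$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $c_1/(4\Gamma\varepsilon)$. Then $\omega\asymp Q/(\Gamma\sqrt{\bar\ell})$. Each function $f_j(\cdot/\omega)$ has period $\Pi:=\max\{1,16Z\omega\}$, a power of two with $\log\Pi=O(\log Q)$. Finally, set
$$
n_j:=\lceil\bar\ell\Lambda_j\rceil,\qquad \iota_j:=\lceil\alpha\log_2(\Lambda_j\log^4Q)\rceil+j,\qquad \mathsf p_j:=2^{-\iota_j}\asymp(\Lambda_j\log^4Q)^{-\alpha}.
$$

### C.2 The policy class

Tokens are bits. A response has up to four parts.

1. **Prefix.** Generate $\lceil\bar\ell/4\rceil$ fair bits.
2. **Selector.** Generate fair bits until the first zero, stopping after at most $\iota_k$ bits. If the first zero is at position $\iota_j$, the response has *level* $j$. This has probability $\mathsf p_j$. Otherwise the response ends with reward $0$.
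3. **Coarse part.** For each coordinate $l$ and each $P\in\{1,2,4,\dots,\Pi\}$, generate $\lceil C\log Q\rceil$ bits of mean $\frac12+\frac14\cos(2\pi\theta_l/P)$, and equally many with sine in place of cosine. These bits determine an estimate $\widetilde\theta$, described below.
4. **Fine part.** Generate $q+1$ blocks. For each coordinate $l$, a block has $n_j$ bits of mean $\frac12+\psi(\theta_l-\widetilde\theta_l)$. Here $\psi$ is a fixed smooth $1$-periodic function with $|\psi|\le1/4$ and $\psi(s)=s$ for $|s|\le1/8$. Block $t\in\{0,\dots,q\}$ defines $\widehat\theta^{(t)}$, whose $l$-th coordinate is $\widetilde\theta_l-\frac12$ plus the average of the corresponding bits.

By Hoeffding's inequality, with probability at least $1-Q^{-20}$ the coarse bits determine every $\theta_l$ modulo every $P$ to within $P/16$. To form $\widetilde\theta_l$, start at $P=\Pi$. At each halving of $P$, choose the representative of the new estimate nearest to the previous one. Since $1/8+1/16<1/2$, these choices are correct on the event above. Thus $\|\widetilde\theta-\theta\|_\infty\le1/16$ modulo $\Pi$ with probability at least $1-Q^{-20}$.

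Every token probability lies in $[1/4,3/4]$. Given the preceding tokens, it depends on at most one coordinate of $\theta$, with bounded first and second derivatives. This proves Assumptions 1 and 2.

A level-$j$ response has length $t_j\le C\bar\ell\Lambda_j\log^3Q\le T$. By Minkowski's inequality,
$$
(\mathbb E\ell^\alpha)^{1/\alpha}\le\frac{\bar\ell}4+C_\alpha+\Big(\sum_j\mathsf p_jt_j^\alpha\Big)^{1/\alpha}\le\frac{\bar\ell}4+C_\alpha+\frac{C\bar\ell}{\log Q}\le\bar\ell
$$
when $\bar\ell\ge\ell_0(\alpha)$. This proves Assumption 3. The policy class does not depend on the keys.

### C.3 The verifier

For a level-$j$ response, write $g:=f_j(\cdot/\omega)$ and $\varrho:=\omega h_j\asymp\Gamma/\sqrt{\bar\ell\Lambda_j}$. By Proposition 1(a), $\|D^lg\|\le C\bar A_j\varrho^{-l}$ for $l\le q+1$. Define
$$
X:=\sum_{l=0}^q\frac1{l!}D^lg(\widehat\theta^{(0)})\big[\widehat\theta^{(1)}-\widehat\theta^{(0)},\dots,\widehat\theta^{(l)}-\widehat\theta^{(0)}\big].
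$$
Let $\bar X$ be $X$ clipped to $[-C'\bar A_j,C'\bar A_j]$. The constant $C'$ is chosen so that no clipping occurs when all the differences have norm at most $2\varrho$. The reward is a Bernoulli variable with mean
$$
\frac12+\frac{\bar X}{\Gamma\mathsf p_j}.
$$

This is a valid mean. Indeed, $\bar A_j/\mathsf p_j$ is at most polylogarithmic in $Q$, directly for $j=1$ and by (5) for $j\ge2$. At level $k$, the same calculation shows that the mean differs from $1/2$ by at most
$$
\zeta:=(\Lambda')^{\alpha-1/2}/M\le1.\tag{6}
$$

**Lemma 5.** *For every choice of keys, $\|\nabla J(\theta)\|\ge2\varepsilon$ whenever $\theta/\omega\notin\mathsf{Goal}$.*

*Proof.* Condition on level $j$ and fix $\theta^\circ$. Let $G$ be the event that $\widetilde\theta$ is within $1/16$ of $\theta^\circ$ in each coordinate, modulo $\Pi$. On $G$, shift all estimates by a common period so that this holds without the modulus. The shift does not change $X$.

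Suppose $\|\theta-\theta^\circ\|_\infty\le1/16$. Under $\pi_\theta$, given coarse bits in $G$, the vectors $\widehat\theta^{(t)}$ are independent with mean $\theta$. Let $\mathsf P$ be the degree-$q$ Taylor polynomial of $g$ at $\widehat\theta^{(0)}$. Multilinearity gives $\mathbb E_\theta[X\mathbf 1_G]=\mathbb E_\theta[\mathsf P(\theta)\mathbf 1_G]$. Therefore
$$
\mathbb E_\theta\bar X-g(\theta)=\mathbb E_\theta\Delta(\theta),\qquad
\Delta(\theta):=\bar X-X\mathbf 1_G+(\mathsf P-g)(\theta)\mathbf 1_G-g(\theta)\mathbf 1_{G^c}.
$$
The gradient of this expectation at $\theta^\circ$ is $\mathbb E[\nabla\Delta+\Delta S_{\theta^\circ}]$.

Put $V:=\max_t\|\widehat\theta^{(t)}-\theta^\circ\|/\varrho$. On $G$, we have $\bar X=X$ if $V\le1$, and $|\bar X-X|\le C\bar A_jV^q$ otherwise. Together with Taylor's theorem, this gives at $\theta^\circ$
$$
|\Delta|+\varrho\|\nabla\Delta\|\le C\bar A_j\big((V^q+V^{q+1})\mathbf 1_G+\mathbf 1_{G^c}\big).
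$$
Hoeffding's inequality gives $\|V\mathbf 1_G\|_{L^{2q+2}}\le C\sqrt{d/n_j}/\varrho\le\Gamma^{-1/2}$. Orthogonality of the token scores gives $\mathbb E\|S_{\theta^\circ}\|^2\le Ct_j$. By Cauchy–Schwarz,
$$
\omega\,\big\|\nabla_\theta\mathbb E_\theta\bar X-\nabla g\big\|\le C\bar A_j\Big(\frac1{h_j}+\omega\sqrt{t_j}\Big)\big(\Gamma^{-q/2}+Q^{-10}\big)\le CQ^3\cdot Q^{-4}.
$$

The level probabilities do not depend on $\theta$. Summing over levels yields
$$
\Gamma\omega\,\nabla J(\theta)=\nabla F(\theta/\omega)+O(1/Q)
$$
uniformly in $\theta$ and the keys. Outside $\mathsf{Goal}$, Proposition 1(b) now gives $\|\nabla J\|\ge c_1/(2\Gamma\omega)\ge2\varepsilon$. ∎

## D From the Hard Instance to the Main-Text Rates

A level-$j$ response *issues a query* at the point $\widehat\theta^{(0)}/\omega$ when its first fine block ends. The query is *answered* when the reward is revealed. The keys affect this reward only through the jet of $f_j$ at the query point.

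Stop the pipeline at a deadline $\mathcal T\le\mathcal T^\star$. Every response that reaches its selector has used at least $\bar\ell/4$ tokens. The number of such responses, and hence of queries, is at most
$$
4W\mathcal T/\bar\ell\le8Q^{\gamma+4}.\tag{7}
$$
Events within one tick are ordered by worker index.

**Lemma 6 (At most one leaf per stage).** *Divide the run into consecutive stages at stopping times of the observed history. Suppose that, for every history, at most $n\le\zeta^{-2}$ level-$k$ queries are both issued and answered within any one stage. Then the probability of producing an $\varepsilon$-stationary output during the first $K$ stages is $O(1/Q)$.*

*Proof.* Define an *ideal run*, in which each query issued in stage $i$ is answered using the $i$-prediction of Proposition 1(c) in place of the true jet. Because of the clipping, the reward means remain valid and (6) still holds.

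Let $\mathcal B_i$ be the event that a query issued in stage $i$ has a wrong prediction, or that an output $\theta$ with $\theta/\omega\in\mathsf{Goal}$ is produced in stage $i$. Couple the real and ideal runs by giving them the same keys and the same underlying randomness. If none of $\mathcal B_1,\dots,\mathcal B_K$ occurs in the ideal run, the two runs agree through stage $K$. By Lemma 5, any output produced by then is not $\varepsilon$-stationary. It remains to bound $\Pr_{\rm ideal}(\mathcal B_i)$.

Fix $i$. Define a *null run* by modifying the ideal run: each level-$k$ query that is both issued and answered in stage $i$ receives a fair coin. Every other reward revealed by the end of stage $i$ uses only keys in $\mathcal K_i$. This includes level-$k$ queries issued in an earlier stage $i'$, since $\mathcal K_{i'+1}\subseteq\mathcal K_i$.

Given $\mathcal K_i$, the null history through stage $i$ is therefore independent of the remaining keys. Proposition 1(c), the bound (7) and a union bound give
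$$
\Pr\nolimits_{\rm null}(\mathcal B_i)\le(8Q^{\gamma+4}+1)\,2^{1-m}=O(Q^{-6}).
$$

Now compare the joint laws of the keys, the private randomness and the history through stage $i$. The likelihood ratio of the ideal law to the null law is a product of at most $n$ factors, one for each modified reward. By (6), each factor has conditional second moment at most $1+4\zeta^2$ under the null law. The ratio thus has second moment at most $(1+4\zeta^2)^n\le e^4$. Cauchy–Schwarz gives
$$
\Pr\nolimits_{\rm ideal}(\mathcal B_i)\le e^2\sqrt{\Pr\nolimits_{\rm null}(\mathcal B_i)}=O(Q^{-3}).
$$
Summing over $i\le K\le Q^2$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\mathcal T:=Q^{-\delta}\mathcal T^\star$. We apply Lemma 6 in two ways.

*Step 1: waiting time.* Let each stage consist of $n_k$ consecutive ticks. After a level-$k$ query is issued, at least $n_k$ tokens of its response remain to be generated. It is therefore answered in a later stage, and Lemma 6 applies with $n=0$. The success probability is $O(1/Q)$ if $\mathcal T\le Kn_k$, and
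$$
Kn_k\ge c\,\bar\ell M(\Lambda')^{3/2}.\tag{8}
$$

*Step 2: total work.* Let $n:=\lfloor\zeta^{-2}\rfloor\ge\zeta^{-2}/2$, and end each stage at its $n$-th level-$k$ reward. Selector bits are fair under every policy. By (7), the expected number of level-$k$ responses is therefore at most $4\mathsf p_kW\mathcal T/\bar\ell$.

Suppose $\mathcal T\le\bar\ell Kn/(100\mathsf p_kW)$. By Markov's inequality, the run lasts more than $K$ stages with probability at most $1/25$. The success probability is then at most $1/25+O(1/Q)\le1/10$. Moreover,
$$
\frac{\bar\ell Kn}{100\,\mathsf p_kW}\ge c\,\frac{\bar\ell M^3(\Lambda')^{3/2-\alpha}}W.\tag{9}
$$

*Step 3: choice of instance.* If $\alpha>3/2$ and the second term of $\mathcal T^\star$ is the larger one, take $\Lambda'=1$. Otherwise take $\Lambda'=\Lambda_{\max}$, which is at least $Q^{-5\delta'}\Lambda$.

Use (8) if the first term of $\mathcal T^\star$ is at least as large as the second, and (9) otherwise. Since $M=Q^{1-2\delta'}$, the chosen right-hand side is at least $cQ^{-9.5\delta'}\mathcal T^\star$. This exceeds $\mathcal T=Q^{-10\delta'}\mathcal T^\star$ for large $Q$, which proves the theorem. ∎

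**Remark 3.** Step 1 uses neither reward noise nor the law of the generated tokens. The first term of the lower bound thus persists if the verifier returns its mean exactly and the workers may write any tokens they choose.

**Proof of Corollary 1.** Here $\Lambda=Q^2$, so $\mathcal T^\star\ge\bar\ell Q^4$ and Theorem 2 gives the lower bound.

For the upper bound, orthogonality of the token scores gives $\mathbb E\|S_\theta\|^2\le2L\bar\ell\log\mathcal C$. Differentiating $\nabla J=\mathbb E_\theta[rS_\theta]$ along a line segment shows that $\nabla J$ is Lipschitz with constant
$$
L_J\le R\sup_\theta\mathbb E_\theta\big[\|S_\theta\|^2+L\ell\big]\le RL\bar\ell(2\log\mathcal C+1).
$$
For the update $\theta_{n+1}=\theta_n+\eta rS_{\theta_n}$, the smoothness inequality yields
$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla J(\theta_n)\|^2\le\frac R{\eta N}+\eta L_JR^2L\bar\ell\log\mathcal C .
$$
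With the best $\eta$, the right-hand side is $O(R^2L\bar\ell\log\mathcal C/\sqrt N)$. Hence $N=O(Q^4\log^2\mathcal C)$ rollouts suffice, and each takes at most $\bar\ell$ ticks in expectation. Markov's inequality gives success with probability $9/10$ within the stated time. ∎
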